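# Limit Laws for Local Polynomial $L_p$-norm Regression with an Arbitrary Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local polynomial $L_p$-norm estimators are known to be asymptotically normal when $p$ is fixed. Their largest gains over least squares, however, require $p$ to grow with the sample size. We find all their limit laws for arbitrary sequences $p_n\in[1,\infty]$, in any dimension and for any polynomial degree, when the errors are symmetric and either bounded with a regularly varying edge or of generalized error type. The limit is normal, stable, or the minimizer of a Poisson functional, and we give a necessary and sufficient condition for normality. With $N$ observations in the window, the condition is $p=o(N)$ for uniform errors and $p\le(1+o(1))\log N$ for Gaussian errors. The results allow bandwidths that balance bias and noise, and they yield confidence intervals that remain valid for data-driven $p$ in every regime.

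## 1. Introduction

Consider independent observations $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$ from the model
$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$
Tazik, Stafford and Braun (2025) estimate $m(x)$ by a local polynomial fitted in the $L_p$-norm. This is the local likelihood fit under the generalized error distribution (GED) with shape $p$. Their main theorem treats $d=1$, degrees zero and one, $nh^5\to0$ and a fixed $p>1$. It gives a normal limit, with the error variance in the least squares formula replaced by
$$\frac{E|\varepsilon|^{2p-2}}{(p-1)^2(E|\varepsilon|^{p-2})^2}.\tag{2}$$
For uniform errors, (2) tends to zero as $p\to\infty$, and the values of $p$ selected in their simulations increase with $n$. A theorem for fixed $p$ does not describe such an estimator.

For a fixed loss, the theory is well developed. Fan, Hu and Truong (1994) and Kong, Linton and Xia (2010) cover local M-estimators. Lai and Lee (2005, 2008) study parametric $L_p$ regression under irregular errors, including the selection of $p$. Young, Shah and Samworth (2026) adapt local polynomials to an unknown error law with finite Fisher information.

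Growing exponents are used by Kao, Xu and Zhang (2024) and Compton and Schramm (2026) in location and linear models. Their main results are error bounds, optimal up to logarithms, rather than limit laws. At $p=\infty$, Knight (2020) obtained a linear program driven by a Poisson process as the limit in the linear model. Limits of this kind also appear in Chernozhukov (2005) and Hall and Van Keilegom (2009).

The closest probabilistic work concerns the scalar sums $\sum|\varepsilon_i|^{p_n}$ and sums of random exponentials (Schlather 2001; Bovier, Kurkova and Löwe 2002; Ben Arous, Bogachev and Molchanov 2005; Janßen 2010). These sums have two critical points, where first the central limit theorem and then the law of large numbers fails. Our scaling of $p$ comes from that literature.

We determine the law of the regression estimator throughout $1\le p_n\le\infty$. To our knowledge, this has not been done even for the linear model. If the window contains about $N$ points, the regimes are as follows.

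| Errors | Ratio | Normal limit | Stable limit | Poisson-type limit |
|---|---|---|---|---|
| Bounded, with mass $\sim Ct^\alpha$ within $t$ of the edge | $\lim p/N^{1/\alpha}$ | $0$ | none | $(0,\infty]$ |
| GED-type tail with shape $\kappa$ | $\lim p/(\kappa\log N)$ | $[0,\frac12]$ | $(\frac12,1]$ | $(1,\infty]$ |

In the last column, the usual linearization of the estimator is unavailable and the limit is defined implicitly. We use a large deviation calculation to prove that it is not normal, which makes the threshold for normality exact.

Section 2 defines the estimator, and Section 3 proves the limit theorems. Sections 4 and 5 treat the bandwidth and data-driven exponents. Section 6 gives examples and Section 7 concludes.

## 2. Local Polynomial $L_p$-norm Regression

Fix $x\in\mathbb R^d$ and a degree $k\ge0$. Let $U(z)=(z^j)_{|j|\le k}\in\mathbb R^D$ be the vector of monomials, and put $P_v(z)=v^\top U(z)$. For a kernel $K$ and bandwidth $h$, write $W=\{K>0\}$ and $Z_i=(X_i-x)/h$. The estimator $\hat\theta$ is any measurable minimizer of
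$$\Big(\sum_i K(Z_i)\,|Y_i-P_\theta(Z_i)|^p\Big)^{1/p},\tag{3}$$
read as $\max_{Z_i\in W}|Y_i-P_\theta(Z_i)|$ when $p=\infty$. It estimates $\beta=(h^{|j|}\partial^jm(x)/j!)_{|j|\le k}$. Its intercept is $\hat m(x)$.

The approximation error and its leading form are
$$r_n(z)=m(x+hz)-P_\beta(z),\qquad r(z)=\sum_{|j|=k+1}\partial^jm(x)z^j/j!.$$
Let $\nu$ be the uniform distribution on $W$, let $\|\cdot\|$ be the supremum norm on $W$, and let $f$ be the design density. Set
$$N=nh^df(x)|W|,\quad S=\int KUU^\top d\nu,\quad S^*=\int K^2UU^\top d\nu,\quad w_0=S^{-1}\!\int KUr\,d\nu .$$

## 3. Theoretical Properties

We first study the error tails and the score, and then pass to the estimator by convexity. Write $R=|\varepsilon|$ and $Q(u)=\inf\{t:P(R>t)\le u\}$. The assumptions are as follows.

**A.1** Model (1) holds with i.i.d. errors independent of the design, and $m$ has $k+1$ continuous derivatives near $x$.

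**A.2** The error law is symmetric. If $\liminf p_n\le2$, it has a continuous density $\phi$ near zero, with $\phi(0)>0$. One of the following holds.

- **(B)** $R$ has a finite upper endpoint $b$, and $P(R>b-t)$ is regularly varying as $t\downarrow0$, with index $\alpha>0$. We then put
$$q=\log\{b/Q(1/N)\},\qquad \ell(u)=u^{1/\alpha},\qquad\lambda_*=0.$$
- **(E)** $\Lambda(t)=-\log P(R>t)$ is finite and continuously differentiable for large $t$, and $t\Lambda'(t)/\Lambda(t)\to\kappa\in(0,\infty)$. We then put
$$b=Q(1/N),\qquad q=1/(\kappa\log N),\qquad\ell(u)=\log u,\qquad\lambda_*=1.$$

**A.3** The $X_i$ are i.i.d. with a density $f$ that is continuous and positive at $x$.

**A.4** $K$ is bounded and nonnegative. The set $W$ is nonempty, bounded, open and connected, and $K$ is continuous on $W$.

**A.5** $p=p_n\in[1,\infty]$, $h\to0$, $N\to\infty$ and $h^{k+1}=O(\rho_n)$, where $\rho_n$ is the noise scale defined below.

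Class (B) contains the uniform and triangular laws. Class (E) contains every GED and the logistic law. Symmetry is the natural condition when $p$ varies. Indeed, if the centring condition $E[R^{p-1}\operatorname{sign}\varepsilon]=0$ holds on an interval of exponents, uniqueness of Mellin transforms forces symmetry.

Let $\tilde R=\min(R,b)$ and $\tilde\varepsilon=\tilde R\operatorname{sign}\varepsilon$. For finite $p$, put $\psi(t)=|t|^{p-1}\operatorname{sign}t$ and
$$\omega_n^2=E\tilde R^{2p-2},\qquad c_n=(p-1)E\tilde R^{p-2},\qquad \sigma_n=\frac{\omega_n}{c_n\sqrt N},$$
with $c_n=2\phi(0)$ if $p=1$. Thus $N\sigma_n^2$ is (2) computed for errors truncated at $b$. Finally, define
$$\lambda_n=pq,\qquad a_n=bq,\qquad \rho_n=\begin{cases}\sigma_n,&\lambda_n\le2,\\ a_n,&\lambda_n>2.\end{cases}$$
Note that $q\to0$, and that $r_n=h^{k+1}(r+o(1))$ uniformly on $W$.

We use two standard facts about finite random convex functions on $\mathbb R^D$ (Rockafellar 1970, Theorem 10.8; Hjort and Pollard 1993).

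- **(C1)** If they converge pointwise, almost surely or in probability, to a finite convex function with a unique minimizer, then their minimizers converge in the same sense.
- **(C2)** If they equal $\frac12v^\top Sv-\xi_n^\top v+o_P(1)$ for each $v$, with $\xi_n$ tight, then their minimizers equal $S^{-1}\xi_n+o_P(1)$.

**A representation of the sample.** The number $M$ of points with $Z_i\in W$ is binomial, and $M/N\to1$ in probability. By conditioning, it suffices to treat deterministic $M\sim N$. The $Z_i$ in the window are then i.i.d. with a $\nu$-density $g_n\propto f(x+h\,\cdot)$, and $g_n\to1$ uniformly. All sample sums below run over these $M$ points.

Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit Poisson process. Let $s_i$ be fair signs and let $\zeta_i\sim\nu$, all independent. Following LePage, Woodroofe and Zinn (1981), order the errors by decreasing size and write
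$$\varepsilon_i=s_iQ(u_i/N),\qquad u_i=N\Gamma_i/\Gamma_{M+1},\qquad i\le M.\tag{4}$$
Take $Z_i=\zeta_i$ when an auxiliary uniform variable attached to $i$ is below $\inf g_n$. Otherwise draw $Z_i$ from the density proportional to $g_n-\inf g_n$. Almost surely, for each $i$, $u_i\to\Gamma_i$ and eventually $Z_i=\zeta_i$. Also $u_i\ge i/2$ for all sufficiently large $i$ and $n$.

**Lemma 3.1.** *Assume A.2 and $N\to\infty$. Let $\ell_n(u)=q^{-1}\log\{b/Q(u/N)\}$ and $A_n(t)=NE(\tilde R/b)^t$.*

*(a) $\ell_n\to\ell$ locally uniformly on $(0,\infty)$.*

*(b) For each finite $\lambda'>\lambda_*$ there is an increasing $L\ge0$ such that $\int_1^\infty e^{-\lambda'L}<\infty$, $qL(N)=O(1)$, and $\ell_n\ge L$ on $[1,N)$ for large $n$.*

*(c) If $t_n\ge0$ and $t_nq\to\lambda'<\infty$, then $A_n(t_n)\to\int_0^\infty e^{-\lambda'\ell(u)_+}du$. This limit is finite exactly when $\lambda'>\lambda_*$.*

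*Proof.* Under (B), $\log\{b/Q(\cdot)\}$ is nondecreasing and regularly varying at zero with index $1/\alpha$, which gives (a). Potter's bound (Bingham, Goldie and Teugels 1987, Theorem 1.5.6) gives $\ell_n(u)\ge\frac12u^{1/(2\alpha)}$ for $1\le u\le u_0N$, with some $u_0>0$. Monotonicity extends this to $u<N$ with a smaller constant. So (b) holds with $L(u)=cu^{1/(2\alpha)}$.

Under (E), $Q(e^{-y})=\Lambda^{-1}(y)$ for large $y$, and $(\log\Lambda^{-1})'(y)\sim1/(\kappa y)$. Integrating from $\log(N/u)$ to $\log N$ gives (a). For any $\eta\in(0,1)$, it also gives $\ell_n(u)\ge(1-\eta)\log u$ when $u\ge1$ and $\log(N/u)\ge y_0(\eta)$. For the remaining $u<N$, $Q(u/N)$ is bounded while $b\to\infty$, so eventually $q\ell_n(u)\ge1/\kappa\ge q\log u$. Take $L=(1-\eta)\log$, with $(1-\eta)\lambda'>1$.

For (c), write $A_n(t)=\int_0^Ne^{-tq\ell_n(u)_+}du$. Apply Fatou's lemma if $\lambda'\le\lambda_*$, and dominated convergence otherwise. ∎

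**Lemma 3.2.** *Assume A.2–A.4, $h\to0$, $N\to\infty$ and $\lambda_n\to\lambda\le\lambda_*$. Let*
$$\xi_n=\frac1{\omega_n\sqrt N}\sum_iK(Z_i)U(Z_i)\psi(\varepsilon_i).$$
*If $\lambda\le\lambda_*/2$, then $\xi_n\xrightarrow{\mathcal D}\mathcal N(0,S^*)$. Otherwise*
$$\xi_n\xrightarrow{\mathcal D}\xi^{(\lambda)}=\Big(1-\frac1{2\lambda}\Big)^{1/2}\sum_{i\ge1}\Gamma_i^{-\lambda}s_iK(\zeta_i)U(\zeta_i).$$

The last sum is the LePage series of a symmetric stable vector with index $1/\lambda$. Every nonzero linear combination of its coordinates is nondegenerate.

*Proof.* We have $N\omega_n^2=b^{2p-2}A_n(2p-2)$. Under (B), no $R_i$ exceeds $b$. Under (E), (4) and Lemma 3.1(a) give
$$\#\{i:R_i>b\}=O_P(1),\qquad \max_iR_i=b(1+O_P(q)).\tag{5}$$

If $2\lambda\le\lambda_*$, then $A_n(2p-2)\to\infty$. Since $pq=O(1)$, (5) shows that replacing $\varepsilon_i$ by $\tilde\varepsilon_i$ changes $\xi_n$ by $o_P(1)$. The new summands are independent, centred and uniformly $o(1)$, and their total covariance tends to $S^*$. Lindeberg's theorem applies.

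Otherwise (E) holds and $A_n(2p-2)\to2\lambda/(2\lambda-1)$. In $b^{1-p}\omega_n\sqrt N\xi_n$, the coefficient of $s_i$ is
$$e^{-(p-1)q\ell_n(u_i)}K(Z_i)U(Z_i)1\{i\le M\}.$$
It tends almost surely to $\Gamma_i^{-\lambda}K(\zeta_i)U(\zeta_i)$. By Lemma 3.1(b), with $1<\lambda'<2\lambda$, the sum of the squared differences tends to zero. Taking second moments over the signs completes the proof. ∎

**Lemma 3.3.** *Under the hypotheses of Lemma 3.2, suppose that $h^{k+1}=O(\sigma_n)$ or $ph^{k+1}\to0$. Put $\delta_n=\sigma_n+h^{k+1}$ and $\Psi(t)=E\psi(\tilde\varepsilon+t)$. Then $p\delta_n/b\to0$. Moreover, for every $C$, uniformly in $|t|\le C\delta_n$,*
$$\Psi'(t)=c_n(1+o(1)),\qquad E\{\psi(\tilde\varepsilon+t)-\psi(\tilde\varepsilon)\}^2=o(\omega_n^2).\tag{6}$$

*Proof.* Near zero, $\Psi'(t)=(p-1)E|\tilde\varepsilon+t|^{p-2}$ if $p>1$, and $\Psi'(t)=2\phi(-t)$ if $p=1$. Passing to subsequences, we may assume $p\to p_0\in[1,\infty]$.

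*Case $p_0<\infty$.* Let $t\to0$ with $n$. All moments of $R$ are finite. If $p_0>2$, dominated convergence gives $\Psi'(t)\to(p_0-1)ER^{p_0-2}$.

If $p_0\le2$, split the expectation at $|\tilde\varepsilon+t|=\eta$, for small $\eta$. The inner part of $\Psi'(t)$ lies between $2\eta^{p-1}\inf\phi$ and $2\eta^{p-1}\sup\phi$, with extrema over $[-2\eta,2\eta]$. The outer part tends to $(p_0-1)E[R^{p_0-2};R>\eta]$. Letting $\eta\downarrow0$ shows that $\Psi'(t)$ tends to $(p_0-1)ER^{p_0-2}$ if $p_0>1$, and to $2\phi(0)$ if $p_0=1$.

In all cases, $c_n=\Psi'(0)$ has the same finite positive limit as $\Psi'(t)$, and $\omega_n$ also has a finite positive limit. Hence $\delta_n\to0$, and the first part of (6) follows. The second part follows by dominated convergence.

*Case $p_0=\infty$.* Let $\mu=(E\tilde R^{p-2})^{1/(p-2)}$. It is at most $b$ and is bounded away from zero. Let $A=A_n(p-2)=N(\mu/b)^{p-2}$, which tends to infinity by Lemma 3.1(c). Since $\omega_n^2\le b^p\mu^{p-2}$,
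$$\{(p-1)\sigma_n/\mu\}^2\le(b/\mu)^2/A .$$
Under (B), the right side clearly tends to zero. Under (E), use $b/\mu\le N^{1/(p-2)}$ and consider two kinds of subsequence.

- If $p/\log N$ is bounded away from zero, then $b/\mu$ is bounded.
- If $p=o(\log N)$, then $b/\mu=N^{o(1)}$. Since $Q(N^{-1/2})/b\to2^{-1/\kappa}$, we also have $A\ge N^{1/2}\{Q(N^{-1/2})/b\}^{p-2}=N^{1/2-o(1)}$.

Thus $p\sigma_n/\mu\to0$, and so $p\delta_n/\mu\to0$.

On $\{\tilde R\ge\mu/2\}$, the ratio $|\tilde\varepsilon+t|^{p-2}/\tilde R^{p-2}$ therefore tends uniformly to one. On the complement, both powers are at most $(3\mu/4)^{p-2}=o(\mu^{p-2})$. This proves the first part of (6). By the mean value theorem,
$$|\psi(\tilde\varepsilon+t)-\psi(\tilde\varepsilon)|\le\frac{p|t|}{\mu}e^{p|t|/\mu}\max(\tilde R,\mu)^{p-1}.$$
Since $\mu^{2p-2}\le\omega_n^2$, the second part follows. ∎

Beyond $\lambda_*$ a different limit is needed. For $\lambda\in(\lambda_*,\infty]$ and $\tau\ge0$, put $y_i=\ell(\Gamma_i)$ and
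$$\chi_i(v)=-y_i+s_i\{\tau r(\zeta_i)-P_v(\zeta_i)\},\qquad F(v)=\frac1\lambda\log\sum_{i\ge1}K(\zeta_i)e^{\lambda\chi_i(v)}.\tag{7}$$
When $\lambda=\infty$, set $F(v)=\max_i\chi_i(v)$.

**Lemma 3.4.** *Almost surely, $F$ is finite and convex and has a unique minimizer $T=T_{\lambda,\tau}$. The law of $T$ is absolutely continuous.*

*Proof.* Finiteness follows from $\Gamma_i\sim i$ and $\lambda>\lambda_*$, and convexity is clear. Almost surely, the $\zeta_i$ of each sign are dense in $W$, and any $D$ of the vectors $U(\zeta_i)$ are linearly independent. For each $v\ne0$, some $s_iP_v(\zeta_i)$ is therefore negative. So $F\to\infty$ along every ray, and the minimum is attained.

Suppose $\lambda<\infty$. Then $e^{\lambda F}$ is strictly convex, which gives uniqueness. Condition on all signs and marks and on $(\Gamma_i)_{i>D}$. The equation $\nabla F(T)=0$ is a nonsingular linear system for $(e^{-\lambda y_i})_{i\le D}$, and it expresses this vector as a smooth function of $T$. The vector has a conditional density, and smooth maps from $\mathbb R^D$ to itself preserve null sets. Hence $T$ is absolutely continuous.

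Suppose $\lambda=\infty$. Locally, $F$ is a maximum of finitely many affine functions. At a minimizer, zero lies in the convex hull of the active vectors $s_iU(\zeta_i)$. By Carathéodory's theorem and linear independence, there is a set $\mathcal I$ of $D+1$ active indices with $\sum_{\mathcal I}\pi_is_iU(\zeta_i)=0$ and all $\pi_i>0$. Every nonzero displacement increases one of these $\chi_i$, so the minimizer is unique.

The same relation shows that $(v,c)\mapsto(c+s_iP_v(\zeta_i))_{i\in\mathcal I}$ is invertible. This map sends $(T,F(T))$ to $(-y_i+s_i\tau r(\zeta_i))_{i\in\mathcal I}$. For each fixed $\mathcal I$, the latter vector has a density given the signs and marks. There are countably many sets $\mathcal I$, so $T$ is absolutely continuous. ∎

**Theorem 3.5.** *Suppose A.1–A.5 hold and $\lambda_n\to\lambda\in[0,\infty]$. In (i) and (ii), $\gamma_n$ is a deterministic vector with $\gamma_n=h^{k+1}(w_0+o(1))$.*

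*(i) If $\lambda\le\lambda_*/2$, then*
$$(\hat\theta-\beta-\gamma_n)/\sigma_n\xrightarrow{\mathcal D}\mathcal N(0,S^{-1}S^*S^{-1}).$$

*(ii) If $\lambda_*/2<\lambda\le\lambda_*$, then*
$$(\hat\theta-\beta-\gamma_n)/\sigma_n\xrightarrow{\mathcal D}S^{-1}\xi^{(\lambda)}.$$

*(iii) If $\lambda>\lambda_*$, then $\rho_n\asymp a_n$. If also $h^{k+1}/a_n\to\tau$, then*
$$(\hat\theta-\beta)/a_n\xrightarrow{\mathcal D}T_{\lambda,\tau}.$$

*In (i) and (ii), the condition $h^{k+1}=O(\rho_n)$ may be replaced by $ph^{k+1}\to0$.*

Every sequence satisfying A.5 has a subsequence covered by one of these cases. The case $\lambda=\infty$ is the local polynomial counterpart of Knight's limit.

*Proof.* **(i), (ii).** Let $\Omega(t)=\int_0^t\Psi$, which is convex. Define $\gamma_n$ as the minimizer of
$$\gamma\longmapsto\int K\,\Omega(r_n-P_\gamma)\,g_n\,d\nu.\tag{8}$$
At $\gamma=h^{k+1}w$, this integral divided by $c_nh^{2k+2}$ tends to $\frac12\int K(r-P_w)^2d\nu$, by (6) and $\Psi(0)=0$. Thus a minimizer exists for large $n$, and $\gamma_n/h^{k+1}\to w_0$ by (C1). It is unique, because (6) makes (8) strictly convex nearby. It satisfies
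$$\int KU\,\Psi(r_n-P_{\gamma_n})\,g_n\,d\nu=0.\tag{9}$$

Fix $v$. At $\theta=\beta+\gamma_n+\sigma_nv$, the residuals are $\varepsilon_i+t_i(v)$, where $t_i(v)=(r_n-P_{\gamma_n+\sigma_nv})(Z_i)=O(\delta_n)$. Put
$$G_n(v)=\frac1{\omega_n\sqrt N}\sum_iK(Z_i)U(Z_i)\psi(\varepsilon_i+t_i(v)).$$

In $G_n(v)-\xi_n$, we may replace each $\varepsilon_i$ by $\tilde\varepsilon_i$ at a total cost of $o_P(1)$. Under (B), nothing changes. Under (E), by (5), only $O_P(1)$ increments of $\psi$ change. Each is $O_P(p\delta_nb^{p-2})=o_P(b^{p-1})$ both before and after the change, while $b^{p-1}\le\omega_n\sqrt N$.

After this replacement, (6) shows that the covariance of $G_n(v)-\xi_n$ tends to zero. By (6) and (9), its mean is
$$-\frac{Mc_n\sigma_n}{\omega_n\sqrt N}\,(Sv+o(1))\longrightarrow-Sv.$$
Hence $G_n(v)=\xi_n-Sv+o_P(1)$.

The vector $(\hat\theta-\beta-\gamma_n)/\sigma_n$ minimizes the convex function
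$$\frac{\sum_iK(Z_i)\{|\varepsilon_i+t_i(v)|^p-|\varepsilon_i+t_i(0)|^p\}}{p\,\sigma_n\omega_n\sqrt N}=-\int_0^1v^\top G_n(tv)\,dt.$$
The integrand is monotone in $t$. Bounding the integral by upper and lower Riemann sums shows that the right side equals $\frac12v^\top Sv-\xi_n^\top v+o_P(1)$. Now apply (C2) and Lemma 3.2.

**(iii).** Here $p\to\infty$. If $\lambda<\infty$, then
$$\sigma_n=\frac b{p-1}\,\frac{A_n(2p-2)^{1/2}}{A_n(p-2)}\asymp a_n$$
by Lemma 3.1(c). If $\lambda=\infty$, then eventually $\rho_n=a_n$. This proves the first claim.

Use the representation (4) and fix $v$. The numbers $d_{ni}=r_n(Z_i)/a_n-P_v(Z_i)$ are uniformly bounded. At $\theta=\beta+a_nv$, the $i$th absolute residual is $be^{q\chi_{ni}}$, where
$$\chi_{ni}=q^{-1}\log\big|e^{-q\ell_n(u_i)}+qs_id_{ni}\big|.$$
For each $i$, $\chi_{ni}\to\chi_i(v)$ almost surely.

Take $L$ from Lemma 3.1(b), with $\lambda_*<\lambda'<\min(\lambda,2)$. Since $qL$ is bounded on $[1,N]$, for all large $i$ and $n$ we have
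$$\chi_{ni}\le q^{-1}\log\{e^{-qL(u_i)}+Cq\}\le C'-L(u_i)\le C'-L(i/2).\tag{10}$$

The criterion (3) equals $be^{qF_n(v)}$, where
$$F_n(v)=\lambda_n^{-1}\log\sum_iK(Z_i)e^{\lambda_n\chi_{ni}},$$
read as $\max_i\chi_{ni}$ if $p=\infty$. If $\lambda<\infty$, (10) and dominated convergence give $F_n(v)\to F(v)$.

If $\lambda=\infty$, then $e^{F_n(v)}$ is the $\lambda_n$-norm of the sequence $(K(Z_i)^{1/\lambda_n}e^{\chi_{ni}})_{i\le M}$, padded with zeros. By (10), this sequence converges in the 2-norm to $(e^{\chi_i(v)})_{i\ge1}$. For large $n$ the $\lambda_n$-norm is dominated by the 2-norm, and on a fixed square-summable sequence it tends to the supremum norm. So again $F_n(v)\to F(v)$.

The exceptional null set does not depend on $v$. Thus the convex functions $(e^{qF_n}-1)/q$ converge pointwise to $F$ almost surely. Lemma 3.4 and (C1) finish the proof. ∎

*Remark.* For fixed finite $p$, part (i) needs neither symmetry nor (B) or (E). Omit the truncation, so that Lemma 3.2 is the ordinary Lindeberg theorem. The rest of the argument uses only $E\psi(\varepsilon)=0$, $0<ER^{2p-2}<\infty$, and the density condition when $p\le2$. For fixed $p$, the condition $ph^{k+1}\to0$ is automatic.

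It remains to exclude the possibility that $T$ is normal.

**Lemma 3.6.** *The vector $T$ is not normal. Except possibly under (B) with $\alpha=2$ and $k\ge1$, no nonzero linear combination of its coordinates is normal.*

*Proof.* The triples $(y_i,s_i,\zeta_i)$ form a Poisson process. The intensity in $y$ is $e^y\,dy$ on $\mathbb R$ under (E), and $d(y^\alpha)$ on $(0,\infty)$ under (B). Fix $w\in\mathbb R^D$ and $\delta>0$, and let $t\to\infty$.

*Step 1: class (E).* Choose $z_1,\dots,z_D\in W$ with linearly independent $U(z_j)$, and let $c=\|P_w\|+1$. For each $j$ and each sign $s$, consider the points of sign $s$ in the box
$$|z-z_j|<1/t,\qquad -1\le y+t\{c+sP_w(z_j)\}\le0.$$
Let $\mathcal E_t$ be the event that each of these $2D$ boxes holds exactly one point and that no other point has $y<0$. Then $P(\mathcal E_t)\ge e^{-Ct}$ for large $t$.

The points with $y\ge0$ are independent of $\mathcal E_t$, and their marks of each sign are dense in $W$. Hence, in probability conditionally on $\mathcal E_t$,
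$$F(tv)/t\longrightarrow\max\Big\{c+\max_j|P_w(z_j)-P_v(z_j)|,\ \|P_v\|\Big\}.$$
The unique minimizer of the right side is $w$. By (C1), $P(|T/t-w|<\delta)\ge\frac12e^{-Ct}$ for large $t$. Since $w$ is arbitrary, every nonzero linear combination of $T$ has heavier tails than a normal variable.

*Step 2: a lower bound under (B).* Define
$$I(w)=\frac12\int\Big(|P_w|+\inf_W|P_w|\Big)^\alpha d\nu .$$
Take $c>\inf_W|P_w|$. Now let $\mathcal E_t$ be the event that no point has $y<t\{c-sP_w(z)\}$. Then
$$-t^{-\alpha}\log P(\mathcal E_t)=\frac12\sum_{s=\pm1}\int(c-sP_w)_+^\alpha\,d\nu,$$
which tends to $I(w)$ as $c\downarrow\inf_W|P_w|$. We claim that, in probability conditionally on $\mathcal E_t$,
$$F(tv)/t\longrightarrow\Xi(v)=\sup_{s=\pm1,\ z\in W}\big[-\{c-sP_w(z)\}_+-sP_v(z)\big].$$

Conditioning on $\mathcal E_t$ amounts to deleting the points in the forbidden region. Each fixed open box in the coordinates $(y/t,z)$ that lies in the permitted region has intensity of order $t^\alpha$. It is thus occupied with probability tending to one, which gives the lower bound in the claim. For $0<\eta<1$, each remaining point satisfies
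$$-y_i-ts_iP_v(\zeta_i)\le-\eta y_i+(1-\eta)t\,\Xi(v)+\eta t\|P_v\|.$$
For finite $\lambda$ we have $\sum_ie^{-\lambda\eta y_i}=O_P(1)$, and for $\lambda=\infty$ we use $y_i>0$. Letting $\eta\downarrow0$ gives the upper bound.

We have $\Xi(w)=-c$. On the nonempty open set $\{|P_w|<c\}$, the bracket equals $-c+s(P_w-P_v)(z)$. Hence $\Xi(v)>-c$ for $v\ne w$. By (C1),
$$\liminf_{t\to\infty}t^{-\alpha}\log P(|T/t-w|<\delta)\ge-I(w).\tag{11}$$

*Step 3: an upper bound under (B).* Let $F_+$ and $F_-$ be (7) restricted to the points of positive and negative sign. Adding $c$ to the intercept changes $F_\pm$ by $\mp c$, so minimality forces $F_+(T)=F_-(T)$. In addition,
$$F_+(T)\le F(0)-\inf_WP_T,\qquad F_-(T)\le F(0)+\sup_WP_T,\qquad F_\pm(T)\le F(T)\le F(0).$$
As $W$ is connected, these inequalities give $F_\pm(T)\le F(0)-\inf_W|P_T|$. With the convention $1/\infty=0$, every point therefore satisfies
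$$y_i\ge\inf_W|P_T|-s_iP_T(\zeta_i)-F(0)-\tau\|r\|+\lambda^{-1}\log K(\zeta_i).\tag{12}$$

If $\lambda=\infty$, then $F(0)\le\tau\|r\|$. Otherwise $e^{\lambda F(0)}\le C\sum_ie^{-\lambda y_i}$, and this sum has a finite exponential moment by Campbell's formula. In both cases,
$$P(F(0)>t)\le C\exp(-c_1e^{c_2t})\quad\text{for some }c_1,c_2>0.\tag{13}$$

Let $\mathcal C_t$ be the event that $|T/t'-w|<\delta$ for some $t'\ge t$. On $\mathcal C_t\cap\{F(0)\le\delta t\}$, for large $t$, (12) shows that there is no point in
$$\Big\{K(z)>\delta,\quad 0<y<t\big(\inf_W|P_w|-sP_w(z)-C\delta\big)\Big\}.$$
The intensity of this set is $t^\alpha$ times a number that tends to $I(w)$ as $\delta\downarrow0$. With (13), this yields
$$\lim_{\delta\downarrow0}\limsup_{t\to\infty}t^{-\alpha}\log P(\mathcal C_t)\le-I(w).\tag{14}$$
Since $I>0$ on the unit sphere, a finite cover of the sphere gives $P(|T|>t)\le e^{-ct^\alpha}$ for some $c>0$ and all large $t$.

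*Step 4: conclusion under (B).* A nonzero linear combination of $T$ is nondegenerate, by Lemma 3.4. If $\alpha<2$, (11) shows that its tails are too heavy to be normal. If $\alpha>2$, the last bound shows that they are too light.

Let $\alpha=2$ and $k\ge1$. If $T$ were normal with covariance $V$, then (11) and (14) would give $I(w)=\frac12w^\top V^{-1}w$. On the nonempty open set of $w$ for which $P_w$ changes sign in $W$, we have $I(w)=\frac12\int P_w^2\,d\nu$. Two quadratic forms that agree on an open set agree everywhere. But at $P_w\equiv1$ we have $I(w)=2$, whereas $\frac12\int P_w^2\,d\nu=\frac12$.

Finally, let $\alpha=2$ and $k=0$. Then $2T=F_+(0)-F_-(0)$, a difference of independent variables. If $T$ were normal, Cramér's decomposition theorem would make both variables normal. Both are at most $F(0)$, so (13) would make them constant. This contradicts Lemma 3.4. ∎

Call a sequence of random vectors *asymptotically normal* if some deterministic invertible affine transformations of it converge in law to a standard normal vector.

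**Theorem 3.7.** *Suppose A.1–A.5 hold. Then $\hat\theta$ is asymptotically normal if and only if*
$$p\log\frac b{Q(1/N)}\to0\quad\text{under (B)},\qquad\qquad\limsup_{n\to\infty}\frac p{\log N}\le\frac\kappa2\quad\text{under (E)}.$$
*The same criterion holds for $\hat m(x)$ and for each derivative estimate separately, except that necessity is not asserted under (B) with $\alpha=2$ and $k\ge1$.*

*Proof.* The condition says that $\limsup\lambda_n\le\lambda_*/2$. If it holds, every subsequence has a further subsequence to which Theorem 3.5(i) applies, always with the same limit.

If it fails, part (ii) or (iii) applies along some subsequence. The limit there is not supported on a hyperplane. It is not normal, either because its stable index is below two or by Lemma 3.6. The convergence of types theorem (Billingsley 1966) states that two limits of affine transformations of the same sequence, neither supported on a hyperplane, are invertible affine images of one another. So no other normalization gives a normal limit. The same argument applies to a single coordinate. ∎

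## 4. Bandwidth Selection

In the first two regimes, the leading bias $h^{k+1}w_0$ is that of least squares. For an even kernel some of its coordinates vanish, and the next term is needed.

**Proposition 4.1.** *In Theorem 3.5(i) or (ii), suppose also that $K$ is even, $m\in C^{k+2}$ and $f\in C^1$ near $x$. Let $r_+(z)=\sum_{|j|=k+2}\partial^jm(x)z^j/j!$. If $k-|j|$ is even, then*
$$(\gamma_n)_j=h^{k+2}\Big[S^{-1}\int KU\Big\{r_++(r-P_{w_0})\frac{z^\top\nabla f(x)}{f(x)}\Big\}d\nu\Big]_j+o(h^{k+2}).$$

*Proof.* Let $\gamma^0$ minimize (8) with $h^{k+1}r$ and $1$ in place of $r_n$ and $g_n$. As before, it is unique and equals $h^{k+1}(w_0+o(1))$. Since $K$ and $\Omega$ are even, $P_{\gamma^0}$ has the parity of $r$. Hence $\gamma^0_j=0$ for the stated $j$.

Uniformly on $W$,
$$r_n=h^{k+1}r+h^{k+2}(r_++o(1)),\qquad g_n=1+hz^\top\nabla f(x)/f(x)+o(h).$$
Subtract the two versions of (9), apply (6), and divide by $c_n$. This gives
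$$(S+o(1))(\gamma_n-\gamma^0)=h^{k+2}\int KU\Big\{r_++(r-P_{w_0})\frac{z^\top\nabla f(x)}{f(x)}\Big\}d\nu+o(h^{k+2}).\qquad∎$$

Take $d=1$ and $\int K=1$, and write $\mu_j=\int z^jK(z)\,dz$. For fixed $p$, we recover the bias and variance of $\hat m(x)$ given by Tazik et al. for both $k=0$ and $k=1$. For the local linear slope, we obtain the bias
$$h^2\Big\{\frac{\mu_4m'''(x)}{6\mu_2}+\frac{(\mu_4-\mu_2^2)\,m''(x)f'(x)}{2\mu_2f(x)}\Big\}+o(h^2)$$
and the variance constant $\mu_2^{-2}\int z^2K^2$. Their statement omits the second bias term and places the square differently in the variance constant. Our expressions agree with least squares theory at $p=2$ (Fan and Gijbels 1996).

Now suppose $P(R>b-t)\sim Ct^\alpha$. Then $q\asymp N^{-1/\alpha}$, and $E(R/b)^t\asymp t^{-\alpha}$ for $t\ge1$. Consequently,
$$\rho_n\asymp N^{-1/2}\min(p,N^{1/\alpha})^{\alpha/2-1}.\tag{15}$$
When $\alpha<2$, the smallest order is $N^{-1/\alpha}$, and it is attained exactly when $p\gtrsim N^{1/\alpha}$. Balancing it against $h^{k+1}$ gives
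$$h\asymp n^{-1/(\alpha(k+1)+d)},\qquad \hat m(x)-m(x)=O_P\big(n^{-(k+1)/(\alpha(k+1)+d)}\big).$$
This rate is familiar from boundary regression (Hall and Van Keilegom 2009; Jirak, Meister and Reiß 2014). By (15) and Theorem 3.7, an asymptotically normal $\hat\theta$ can have any noise scale with $N^{-1/\alpha}\ll\rho_n\lesssim N^{-1/2}$. Under A.5, it cannot have the scale $N^{-1/\alpha}$ itself.

## 5. Estimating $p$

Because Theorem 3.5 covers arbitrary sequences, it extends to any selection rule that leaves out a small neighbourhood of $x$. The quantile-matching rule of Tazik et al. can be used in this way.

Let $B_n$ be a ball centred at $x$, with deterministic radius $H_n\to0$ and $nH_n^d\to\infty$. Let $\hat p\in[1,\infty]$ and $\hat h$ be functions of the observations with $X_i\notin B_n$. Assume that $x+\hat hW\subset B_n$ and that $n\hat h^d\to\infty$ in probability. All centring and scaling quantities are now evaluated at $(\hat p,\hat h)$.

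**Corollary 5.1.** *Assume A.1–A.4, including the density condition in A.2.*

*(a) Each part of Theorem 3.5 remains true if its conditions on $(\hat p,\hat h)$ hold in probability.*

*(b) Fix $J\ge2$, and take $J$ disjoint blocks of $\lfloor n/J\rfloor$ indices. Let $\hat m_j(x)$ be the estimate from block $j$ using $(\hat p,\hat h)$, and let $\hat\rho$ be the noise scale for this block size. If $\hat h^{k+1}/\hat\rho\to0$ in probability, then*
$$P\Big\{\min_j\hat m_j(x)\le m(x)\le\max_j\hat m_j(x)\Big\}\longrightarrow1-2^{1-J},$$
*and the interval has length $O_P(\hat\rho)$. No convergence of $\hat p$ or of $\lambda_n$ is required.*

The construction in (b) is that of Kuchibhotla, Balakrishnan and Wasserman (2024), and its idea goes back to Hartigan (1969).

*Proof.* Condition on the indices and values of the observations outside $B_n$. The number of points inside $B_n$, divided by its expectation, tends to one in probability, both overall and in each block. Every subsequence has a further subsequence along which this convergence and the assumed ones hold almost surely. A bound $\hat h^{k+1}=O_P(\rho_n)$ is handled by restricting to $\{\hat h^{k+1}\le C\rho_n\}$ and then letting $C\to\infty$.

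Under the conditioning, $(\hat p,\hat h)$ is fixed and $M$ is binomial with mean asymptotic to $N$. Given $M$, the window sample has the law used in Section 3. This proves (a).

For (b), the blocks are conditionally independent. Along any further subsequence on which $\lambda_n$ converges, Theorem 3.5 applies with negligible bias, that is, with $\gamma_n=o(\sigma_n)$ or $\tau=0$. Each possible limit of the intercept is symmetric and has no atoms. For $T_{\lambda,0}$, this follows by reversing all the signs and from Lemma 3.4.

Each block estimate therefore falls on either side of $m(x)$ with conditional probability tending to $1/2$. The conditional coverage tends to $1-2^{1-J}$, and bounded convergence removes the conditioning. The same subsequence argument gives tightness of the errors divided by $\hat\rho$. ∎

## 6. Examples

**Uniform errors.** Let $\varepsilon$ be uniform on $[-b,b]$ and take $d=k=1$. Then $q\sim1/N$ and $\sigma_n^2=b^2/\{(2p-1)N\}$.

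- If $p=o(n^{2/3})$, the balanced bandwidth is $h\asymp(np)^{-1/5}$. The estimator is asymptotically normal at rate $(np)^{-2/5}$.
- If $p\gtrsim n^{2/3}$, the balanced bandwidth is $h\asymp n^{-1/3}$. The rate is $n^{-2/3}$ and the limit laws are not normal.

With fixed $p$, the balanced rate is only $n^{-2/5}$.

**Generalized errors.** Let the error density be proportional to $\exp(-|t|^\kappa/\kappa)$. All moments are finite, yet normality ends at $p\sim\frac\kappa2\log N$.

At this boundary the truncation in $\sigma_n$ is essential. Suppose $2p/\kappa=\log N+c\sqrt{\log N}$. Under the law weighted by $R^t$, the variable $G=R^\kappa/\kappa$ is gamma with shape $(t+1)/\kappa$. Writing $E_t$ for expectation under this law,
$$\frac{E\tilde R^t}{ER^t}=E_t\min\big\{1,(G_b/G)^{t/\kappa}\big\},\qquad G_b=b^\kappa/\kappa=\log N+O(\log\log N).$$
By the central limit theorem for $G$, this ratio tends to $\Phi(-c)$ at $t=2p-2$, where $\Phi$ is the standard normal distribution function. It tends to one at $t=p-2$. The estimator is still asymptotically normal, but the variance factor (2) must be multiplied by $\Phi(-c)$. This is the regression analogue of the loss of variance at the critical point for sums of random exponentials (Bovier et al. 2002; Ben Arous et al. 2005).

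## 7. Conclusion and Future Directions

For the error classes (B) and (E), the single quantity $\lambda_n=pq$ determines the type of limit law of the local polynomial $L_p$-norm estimator. The normal approximation extends far beyond fixed $p$, and Theorem 3.7 identifies exactly where it ends. Estimation and interval construction remain possible beyond that point.

Several questions are left open. We have not treated growing exponents under asymmetric errors, under lognormal or polynomial tails, or with kernels of unbounded support. For $\alpha=2$ and $k\ge1$, non-normality is proved for the coefficient vector but not for each coordinate. It would also be useful to allow $\hat p$ to depend on the observations inside the window.
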